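\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumitem,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\va}{\boldsymbol{a}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dBL}{d_{\mathrm{BL}}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{Normalizing the Gradient Noise: A Short Proof of the Scaling Limit of Online Regularized Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Mattingly and Lu showed that, for online regularized linear regression in high dimensions, the joint empirical measure of the estimate and the target converges to the unique solution of a nonlinear PDE. We give a short, self-contained proof of this theorem. Once the gradient noise is divided by the root mean squared residual, its conditional moments are controlled by a unit vector, whatever the state of the algorithm. The normalized noise is therefore asymptotically Brownian, and a synchronous coupling finishes the argument. No dimension-free a priori estimate on the iterates is needed. The proof uses fewer moments of the data than the original, and it gives convergence in the quadratic Wasserstein distance, uniformly on bounded time intervals. In an independent section we give a short proof of the general meta-theorem of the same authors, with the regularity conditions implicit in their argument written out.
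\end{abstract}

\section{Introduction}

\subsection{Motivations}

An online algorithm that runs for $\mathcal{O}(n)$ steps in dimension $n$ is usually far from equilibrium when it stops. To predict its performance one has to follow the distribution of the coordinates of its estimate through time. Wang, Mattingly and Lu \cite{WML} showed that this can be done exactly as $n\to\infty$. Their main result for regularized regression \cite[Theorem~1]{WML} identifies the limit as the solution of a Fokker--Planck equation whose diffusion coefficient depends on the current mean squared error (MSE).

This dependence is the source of the difficulty. The MSE sets the size of the noise, and the noise drives the MSE. In \cite{WML} the loop is handled by a general compactness theorem with ten hypotheses, which are verified through a chain of estimates on the iterates. We show that a change of variables removes the need for both steps.

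\subsection{The Online Regression Algorithm}
\label{sec:algorithm}

A target $\vxi\in\R^n$ is observed through $y_k=\va_k^T\vxi/\sqrt n+w_k$ for $k\ge0$. It is estimated by
\begin{equation}\label{eq:alg}
\vx_{k+1}=\eta\Big[\vx_k+\tfrac{\tau}{\sqrt n}\big(y_k-\tfrac{1}{\sqrt n}\va_k^T\vx_k\big)\va_k\Big],
\qquad \eta(x)=x-\tfrac1n\varphi(x).
\end{equation}
Here $\tau>0$, the function $\varphi:\R\to\R$ is Lipschitz, and $\eta$ acts on each coordinate. The entries $a_k^i$ are i.i.d.\ with mean $0$, variance $1$ and a finite eighth moment. The $w_k$ are i.i.d.\ with mean $0$, variance $\sigma^2\ge0$ and a finite fourth moment. These two laws do not depend on $n$, and the families $\{a_k^i\}$, $\{w_k\}$ and $(\vx_0,\vxi)$ are independent. We study
\begin{equation}\label{eq:mu}
\mu_t^n=\frac1n\sum_{i=1}^n\delta_{(x^i_{\lfloor nt\rfloor},\,\xi^i)},\qquad t\ge0 .
\end{equation}

\subsection{Contributions and Paper Outline}

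Our main contribution is a new proof of \cite[Theorem~1]{WML}, including existence and uniqueness for the limiting PDE. The statement is in Section~\ref{sec:results}, the change of variables is in Section~\ref{sec:ideas}, and the proof is completed in Section~\ref{sec:proof}, with one lemma on linear equations left to the Appendix.

The proof in \cite{WML} uses tightness of measure-valued processes in Skorokhod space, two truncations of the MSE, a recursion for the fourth moments of the iterates, weighted covariance bounds for their increments, and a maximal inequality for the MSE. None of these is needed here. The only moment computation for the model is Lemma~\ref{lem:noise}.

The meta-theorem \cite[Theorem~3]{WML} plays no part in our proof. Since it is of separate interest, Section~\ref{sec:general} gives it a short proof as well. As printed it omits some regularity conditions, without which it is false, and we state them there. We do not treat the PCA algorithm of \cite{WML}, whose analysis is deferred in that paper.

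\emph{Notation:} We write $\ip{\mu,f}=\int f\dd\mu$. The space $C_b^3$ consists of the $C^3$ functions on $\R^2$ that are bounded together with their derivatives up to order three. The bounded Lipschitz distance, which metrizes weak convergence, is $\dBL$, and the quadratic Wasserstein distance is $W_2$. Constants $C$ may depend on the model and the time horizon $T$, but never on $n$, $k$ or $i$.

Besides It\^o's formula and the inequalities of Gr\"onwall, Doob and Burkholder, the main proof uses two textbook facts.
\begin{enumerate}[label=(F.\arabic*),leftmargin=*]
\item\label{f:W} For probability measures with finite second moments on a separable Banach space, the following are equivalent: convergence in $W_2$; weak convergence together with convergence of second moments; convergence of the integrals of all continuous functions of at most quadratic growth \cite[Definition~6.8 and Theorem~6.9]{Villani}.
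\item\label{f:K} Continuous processes with $N_0=0$ and $\EE|N_t-N_r|^4\le C|t-r|^2$, for a common $C$, have tight laws in $C[0,T]$ (Kolmogorov's criterion \cite[Section~2.4]{KS}).
\end{enumerate}

\section{Summary of Main Results}
\label{sec:results}

\subsection{The Scaling Limit of the Regression Algorithm}

For a probability measure $\mu$ on $\R^2$, put
\[
G(x,\xi)=\tau(\xi-x)-\varphi(x),\qquad S(\mu)=\big(\sigma^2+\ip{\mu,(x-\xi)^2}\big)^{1/2}.
\]
The limiting PDE, in weak form, is
\begin{equation}\label{eq:pde}
\ip{\mu_t,f}=\ip{\mu_0,f}+\int_0^t\Big\langle\mu_r,\;G\,\partial_xf+\tfrac{\tau^2}{2}S(\mu_r)^2\,\partial_x^2f\Big\rangle\dd r,
\qquad f\in C_b^3 .
\end{equation}
A \emph{solution} is a measurable path of probability measures that satisfies \eqref{eq:pde} for all $t$, with the coefficient $S(\mu_t)^2$ locally integrable so that the equation makes sense.

\begin{theorem}\label{thm:main}
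Assume that, for a deterministic probability measure $\mu_0$,
\begin{equation}\label{eq:init}
\dBL(\mu_0^n,\mu_0)\to0\ \text{ in probability},\qquad \sup_n\EE\ip{\mu_0^n,x^4+\xi^4}<\infty .
\end{equation}
Then \eqref{eq:pde} has exactly one solution $(\mu_t)_{t\ge0}$. It is weakly continuous, and for every $T>0$,
\begin{equation}\label{eq:main}
\lim_{n\to\infty}\EE\sup_{t\le T}W_2^2(\mu_t^n,\mu_t)=0 .
\end{equation}
\end{theorem}

\begin{remark}
Locally uniform convergence in probability implies weak convergence in Skorokhod space, so Theorem~\ref{thm:main} contains \cite[Theorem~1]{WML}. It also contains \cite[Proposition~1]{WML}, which says that $\EE|\ip{\mu_t^n-\mu_t,f}|\to0$ for continuous $f$ of at most quadratic growth. Indeed, \ref{f:W} gives convergence in probability, and the bound $|\ip{\mu_t^n,f}|\le C(1+W_2^2(\mu_t^n,\mu_t))$ gives uniform integrability.
\end{remark}

\begin{remark}
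Our conventions lose nothing relative to \cite{WML}. If the initial data are random and $\sup_n\ip{\mu_0^n,x^4+\xi^4}$ is only finite almost surely, we condition on $\{\ip{\mu_0^n,x^4+\xi^4}\le K\}$ and let $K\to\infty$ to get convergence in probability. Requiring test functions to be positive changes nothing, since constants can be added. Bounded derivatives are used throughout the proofs in \cite{WML}. In any case, our solution satisfies \eqref{eq:pde} for every bounded $C^3$ function for which the integral converges absolutely, because the local martingale in It\^o's formula is then dominated by an integrable variable.
\end{remark}

\subsection{Connections to Prior Work}

The closest work is \cite{WML}, which follows the compactness route to propagation of chaos \cite{Sznitman} and borrows a truncation from \cite{JLM}. We know of no simpler proof of its regression theorem in the literature. Limits of the same type have since been obtained for other algorithms \cite{WHL,DD}, and \cite{WHL} refers back to \cite{WML} for the measure-valued limit. Other analyses of online gradient descent follow finitely many summary statistics \cite{BGJ} or the risk of a least squares problem \cite{CP}, rather than the empirical measure under a nonlinear $\varphi$. Fan and Wang \cite{FW} treat multi-pass stochastic gradient descent with smooth separable regularizers by dynamical mean-field theory. They reach a distribution-dependent SDE in a further limit of large sample size.

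The components of our argument are classical. Synchronous coupling, and the study of an empirical measure through two of its atoms, are as in Sznitman \cite{Sznitman}. Treating a particle as a Lipschitz function of its initial state and its noise path goes back to Tanaka \cite{Tanaka}. Coghi, Deuschel, Friz and Maurelli \cite{CDFM} developed this approach for additive noises that need not be independent, assuming that the empirical measure of the inputs converges. In our problem the noise depends on the state, so that assumption is itself at issue. Dividing a martingale by its volatility to expose a Brownian motion is Doob's device \cite[Section~3.4]{KS}. The characteristic function computation in Section~\ref{sec:inputs} is the usual one for martingale central limit theorems, and the Appendix is a duality argument of Holmgren type. What we add is the observation that, for \eqref{eq:alg}, the normalized noise can be analyzed before anything is known about the iterates.

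\section{Main Ideas and Insights}
\label{sec:ideas}

\subsection{Normalizing the Gradient Noise}

We regard the measurement noise as a zeroth coordinate of the sensing vector, by setting $a_k^0=w_k/\sigma$. If $\sigma=0$, we let the $a_k^0$ be independent random signs. Let $\mathcal F_k$ be generated by $(\vx_0,\vxi)$ and the $a_\ell^j$ with $\ell<k$ and $0\le j\le n$, and write $\EE_k=\EE(\cdot\mid\mathcal F_k)$. Consider the polar decomposition
\[
\Big(\sigma,\ \frac{\vxi-\vx_k}{\sqrt n}\Big)=s_k\vu_k,\qquad s_k=S(\mu^n_{k/n}),\qquad \sum_{j=0}^n(u_k^j)^2=1,
\]
with $\vu_k=(1,0,\dots,0)$ if $s_k=0$. The residual $y_k-\va_k^T\vx_k/\sqrt n$ equals $s_k\rho_k$, where $\rho_k=\sum_{j=0}^nu_k^ja_k^j$. Define the \emph{normalized noise}
\[
\zeta_k^i=\rho_ka_k^i-u_k^i,\qquad 1\le i\le n .
\]
Since $s_ku_k^i=(\xi^i-x_k^i)/\sqrt n$, the algorithm is exactly
\begin{equation}\label{eq:exact}
x_{k+1}^i=\eta\Big[x_k^i+\tfrac\tau n(\xi^i-x_k^i)+\tfrac{\tau}{\sqrt n}\,s_k\zeta_k^i\Big].
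\end{equation}

\begin{lemma}\label{lem:noise}
For all $k$ and all $1\le i,j\le n$, almost surely,
\[
\EE_k\zeta_k^i=0,\qquad |\EE_k\zeta_k^i\zeta_k^j-\delta_{ij}|\le C|u_k^iu_k^j|,\qquad \EE_k(\zeta_k^i)^4\le C .
\]
\end{lemma}
\begin{IEEEproof}
Condition on $\mathcal F_k$ and drop the index $k$. The $a^j$ are independent and standardized, and $\vu$ is a fixed unit vector. Expanding $\rho$ gives $\EE\rho a^i=u^i$ and
\[
\EE\rho^2a^ia^j=\delta_{ij}+2u^iu^j+\delta_{ij}\big(\EE(a^i)^4-3\big)(u^i)^2 ,
\]
which proves the first two claims. For the third, write $\rho a^i=u^i(a^i)^2+\rho'a^i$ with $\rho'=\rho-u^ia^i$. The variable $\rho'$ is independent of $a^i$, and $\EE(\rho')^4\le3+\max_j\EE(a^j)^4$.
\end{IEEEproof}

\subsection{Insights: Opening the Feedback Loop}

Lemma~\ref{lem:noise} holds however large or small the MSE may be. A unit vector has squared entries of average size at most $1/n$, so the normalized noises of a typical pair of coordinates are close to independent white noises. The feedback that matters in \eqref{eq:exact} is thus carried by the scalar $s_k$. By the triangle inequality in $L^2$, this scalar is a Lipschitz function of the empirical measure:
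\begin{equation}\label{eq:lipS}
|S(\mu)-S(\mu')|\le\sqrt2\,W_2(\mu,\mu').
\end{equation}
We will first replace $s_k$ by a deterministic function, keeping the same variables $\zeta_k^i$. The limit of the resulting system follows from a central limit theorem. We then restore $s_k$ by \eqref{eq:lipS} and Gr\"onwall's inequality.

\section{The Regression Algorithm: Proofs and Technical Details}
\label{sec:proof}

It suffices to work on $[0,T]$ for a fixed integer $T$, since uniqueness makes the solutions on different intervals consistent.

\subsection{The Solution Maps}

An \emph{input} is a triple $v=(x,\xi,z)$ with $(x,\xi)\in\R^2$, $z\in C[0,T]$ and $z_0=0$. Put $\|v\|_t=|x|+|\xi|+\sup_{r\le t}|z_r|$. Inputs form a separable Banach space under $\|\cdot\|=\|\cdot\|_T$. Define $\Psi_t(v)=(X_t,\xi)$ and $\Psi_t^n(v)=(X^n_{\lfloor nt\rfloor},\xi)$, where $X_0^n=x$ and
\[
X_t=x+\int_0^tG(X_r,\xi)\dd r+z_t,\qquad
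X_{k+1}^n=\eta\big[X_k^n+\tfrac\tau n(\xi-X_k^n)+z_{(k+1)/n}-z_{k/n}\big].
\]

\begin{lemma}\label{lem:maps}
We have $|\Psi_t^n(v)-\Psi_t^n(v')|\le C\|v-v'\|_t$, and the same bound holds for $\Psi_t$. Moreover, $\epsilon_n(v)=\sup_{t\le T}|\Psi_t^n(v)-\Psi_t(v)|$ tends to $0$ for each $v$ and is at most $C(1+\|v\|)$.
\end{lemma}
\begin{IEEEproof}
The function $Y(t)=X_t-z_t$ solves the Lipschitz ODE $Y'=G(Y+z_t,\xi)$. The sequence $Y_k=X_k^n-z_{k/n}$ is an Euler scheme for it:
\[
Y_{k+1}=Y_k+\tfrac1n\Big[\tau(\xi-Y_k-z_{k/n})-\varphi\big(Y_k+z_{(k+1)/n}+\tfrac\tau n(\xi-Y_k-z_{k/n})\big)\Big].
\]
The bracket is Lipschitz in $(Y_k,\xi,z_{k/n},z_{(k+1)/n})$, uniformly in $n$. Both Lipschitz bounds thus follow from Gr\"onwall's inequality. As $z$ is uniformly continuous, the values $Y(k/n)$ satisfy the same recursion up to an error $o(1/n)$, uniformly in $k$. Gr\"onwall's inequality then gives $\epsilon_n(v)\to0$. Finally, $\epsilon_n(v)\le\epsilon_n(0)+C\|v\|$.
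\end{IEEEproof}

\subsection{Existence and Uniqueness for the Limiting PDE}
\label{sec:wellposed}

Let $(X_0,\Xi)$ have law $\mu_0$, which has a finite fourth moment by \eqref{eq:init} and Fatou's lemma. Let $B$ be an independent Brownian motion. For $g\in L^2[0,T]$, let $\mu_t^g$ be the law of $\Psi_t(V^g)$, where $V^g=(X_0,\Xi,\tau\int_0^\cdot g\dd B)$. By It\^o's formula, $\mu^g$ solves the linear equation
\begin{equation}\label{eq:linear}
\ip{\mu_t,f}=\ip{\mu_0,f}+\int_0^t\Big\langle\mu_r,\;G\,\partial_xf+\tfrac{\tau^2}2g(r)^2\,\partial_x^2f\Big\rangle\dd r,\qquad f\in C_b^3 .
\end{equation}
Set $\mathcal Tg(t)=S(\mu_t^g)$. This function of $t$ is continuous, by dominated convergence. From \eqref{eq:lipS}, Lemma~\ref{lem:maps} and Doob's inequality,
\[
|\mathcal Tg(t)-\mathcal Th(t)|^2\le C\,\EE\|V^g-V^h\|_t^2\le C\int_0^t|g-h|^2\dd r .
\]
Iterating gives $\|\mathcal T^mg-\mathcal T^mh\|_{L^2}^2\le\frac{(CT)^m}{m!}\|g-h\|_{L^2}^2$. Hence $\mathcal T$ has a unique fixed point $s(\cdot)$ in $L^2[0,T]$, and $s(\cdot)$ is continuous. From now on $\mu_t=\mu_t^s$. This path is weakly continuous, and it solves \eqref{eq:pde} because $s(t)=S(\mu_t)$.

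Let $\tilde\mu$ be any solution of \eqref{eq:pde}, and put $g(t)=S(\tilde\mu_t)$, so that $g\in L^2[0,T]$. Test functions of $\xi$ alone show that the $\xi$-marginal of $\tilde\mu_t$ is constant. Since $|x|\le|\xi|+|x-\xi|$, it follows that $\int_0^T\ip{\tilde\mu_t,|x|+|\xi|}\dd t<\infty$. By Lemma~\ref{lem:linear} in the Appendix, \eqref{eq:linear} has only one such solution, so $\tilde\mu=\mu^g$. Then $\mathcal Tg=g$, which forces $g=s$ and $\tilde\mu=\mu$.

\subsection{The Limit of the Inputs}
\label{sec:inputs}

Let $M^i$ and $N^i$ be the paths that interpolate linearly between the values
\[
M^i_{k/n}=\frac\tau{\sqrt n}\sum_{\ell<k}s_\ell\,\zeta_\ell^i,\qquad
N^i_{k/n}=\frac\tau{\sqrt n}\sum_{\ell<k}s(\ell/n)\,\zeta_\ell^i .
\]
Put $V_i=(x_0^i,\xi^i,N^i)$ and $\nu^n=\frac1n\sum_i\delta_{V_i}$, and let $\nu$ be the law of $V^s$.

\begin{proposition}\label{prop:inputs}
$\EE W_2^2(\nu^n,\nu)\to0$.
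\end{proposition}
\begin{IEEEproof}
Let $(I,J)$ be a uniformly chosen pair of distinct indices, independent of everything else, and include it in $\mathcal F_0$. We first show that the law of $(V_I,V_J)$ converges to $\nu\otimes\nu$.

Since $s(\cdot)$ is bounded, Lemma~\ref{lem:noise} and Burkholder's inequality give $\EE|N_t^i-N_r^i|^4\le C|t-r|^2$ at grid points, and hence everywhere. So the laws of $(V_I,V_J)$ are tight, by \ref{f:K} and \eqref{eq:init}. With Doob's inequality we also get
\begin{equation}\label{eq:m4}
\sup_n\EE\ip{\nu^n,\|\cdot\|^4}<\infty .
\end{equation}

To identify the limit, fix $\alpha\in\R^4$ and a step function $\theta=\sum_m\beta_m\mathbf 1_{[0,t_m)}$ with finitely many $\beta_m\in\R^2$ and $t_m\le T$. Put $\theta_k=\tau s(k/n)\theta(k/n)$ and
\[
A_k=\alpha\cdot(x_0^I,\xi^I,x_0^J,\xi^J)+\frac1{\sqrt n}\sum_{\ell<k}\theta_\ell\cdot(\zeta_\ell^I,\zeta_\ell^J).
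\]
Taylor's formula and Lemma~\ref{lem:noise} give
\[
\Big|\EE_ke^{\ii(A_{k+1}-A_k)}-e^{-|\theta_k|^2/2n}\Big|\le C_\theta\Big(\frac{(u_k^I)^2+(u_k^J)^2}{n}+n^{-3/2}\Big).
\]
The unit vector $\vu_k$ is independent of $(I,J)$, so $\EE(u_k^I)^2=\EE(u_k^J)^2\le1/n$. Therefore $\EE e^{\ii A_{k+1}}=e^{-|\theta_k|^2/2n}\,\EE e^{\ii A_k}+\mathcal O(n^{-3/2})$. After $nT$ steps, using \eqref{eq:init} for $A_0$, we find
\[
\EE e^{\ii A_{nT}}\longrightarrow\int e^{\ii\alpha\cdot y}\dd(\mu_0\otimes\mu_0)(y)\;\exp\Big(-\frac{\tau^2}2\int_0^Ts(t)^2|\theta(t)|^2\dd t\Big).
\]
Now $A_{nT}-A_0$ differs from $\sum_m\beta_m\cdot(N^I_{t_m},N^J_{t_m})$ by $\mathcal O(n^{-1/2})$ in $L^4$. Thus the finite-dimensional distributions of $(V_I,V_J)$ converge to those of $\nu\otimes\nu$, and by tightness so does its law.

For bounded continuous $H$ with $\ip{\nu,H}=0$, it follows that
\[
\EE\ip{\nu^n,H}^2=\EE H(V_I)H(V_J)+\mathcal O(1/n)\to0 .
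\]
So $\nu^n\to\nu$ weakly in probability. By \eqref{eq:m4} and truncation, the second moments also converge in probability. Hence $W_2^2(\nu^n,\nu)\to0$ in probability by \ref{f:W}. This sequence is bounded in $L^2$ by \eqref{eq:m4}, so it converges in mean.
\end{IEEEproof}

\subsection{The Scaling Limit}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
After Section~\ref{sec:wellposed}, only \eqref{eq:main} remains. Let $\bar\mu_t^n$ be the image of $\nu^n$ under $\Psi_t^n$, and recall that $\mu_t$ is the image of $\nu$ under $\Psi_t$. Comparing both with the image of $\nu$ under $\Psi_t^n$, we obtain from Lemma~\ref{lem:maps} and Proposition~\ref{prop:inputs} that
\[
\kappa_n:=\EE\sup_{t\le T}W_2^2(\bar\mu_t^n,\mu_t)\le C\,\EE W_2^2(\nu^n,\nu)+2\ip{\nu,\epsilon_n^2}\to0 .
\]
Let $D(t)=\EE\sup_{r\le t}W_2^2(\mu_r^n,\mu_r)$. For each fixed $n$ this is finite, because \eqref{eq:exact} shows by induction that $\vx_k$ is square integrable.

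By \eqref{eq:exact}, the atoms of $\mu_t^n$ are $\Psi_t^n(x_0^i,\xi^i,M^i)$, while those of $\bar\mu_t^n$ are $\Psi_t^n(x_0^i,\xi^i,N^i)$. We match them index by index. Applying in turn Lemma~\ref{lem:maps}, Doob's inequality with Lemma~\ref{lem:noise}, and \eqref{eq:lipS}, we get
\begin{align*}
D(t)&\le2\kappa_n+\frac Cn\sum_{i=1}^n\EE\max_{k\le nt}|M^i_{k/n}-N^i_{k/n}|^2\\
&\le2\kappa_n+\frac Cn\sum_{k<\lfloor nt\rfloor}\EE\big|S(\mu^n_{k/n})-S(\mu_{k/n})\big|^2
\;\le\;2\kappa_n+C\int_0^tD(r)\dd r .
\end{align*}
Hence $D(T)\le2\kappa_ne^{CT}\to0$.
\end{IEEEproof}

\section{The Scaling Limits of General Processes}
\label{sec:general}

The meta-theorem of \cite{WML} assumes uniqueness for the limiting PDE in place of any Lipschitz condition, so the coupling above does not apply. We keep the Taylor expansion of \cite{WML} and the truncation of \cite{WML,JLM}. We then collect all the estimates in one random variable of bounded mean and argue on individual realizations. This avoids tightness and limit laws on path space. It also makes no use of exchangeability or of the Markov property.

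\subsection{The Meta-Theorem}

Let $(\vx_k)$ now be any process in $\R^n$ adapted to a filtration $(\mathcal F_k)$, let $\vxi$ be $\mathcal F_0$-measurable, and define $\mu_t^n$ by \eqref{eq:mu}. As before, $(I,J)$ is an independent uniform pair of distinct indices, included in $\mathcal F_0$. We are given functions $p:\R^2\to\R^d$, $\mathcal G:\R^2\times\R^d\to\R$ and $\Lambda:\R^d\to\R$. Write $y\sqcap b$ for the coordinatewise projection of $y$ onto $[-b,b]$, and set
\begin{gather*}
\Delta_k^i=x_{k+1}^i-x_k^i,\qquad Q_t^n=\ip{\mu_t^n,p},\qquad
\mathcal G_k^i=\mathcal G(x_k^i,\xi^i,Q^n_{k/n}),\qquad\Lambda_k=\Lambda(Q^n_{k/n}),\\
L_Qf=\mathcal G(\cdot,Q)\,\partial_xf+\tfrac12\Lambda(Q)\,\partial_x^2f,\qquad
Q^{h,b}(\mu)=\ip{\mu,p\sqcap h}\sqcap b,\\
e_t^n(h,b)=\big\langle\mu_t^n,\big|\mathcal G(\cdot,Q_t^n)-\mathcal G(\cdot,Q^{h,b}(\mu_t^n))\big|\big\rangle+\big|\Lambda(Q_t^n)-\Lambda(Q^{h,b}(\mu_t^n))\big| .
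\end{gather*}
Fix $T>0$. We assume \eqref{eq:init} and the following, for some positive constants $C,\gamma,b_0$ and all $k\le nT$.
\begin{enumerate}[label=(B.\arabic*),leftmargin=*]
\item\label{b:coef} $\EE|\EE_k\Delta_k^I-\mathcal G_k^I/n|+\EE|\EE_k(\Delta_k^I)^2-\Lambda_k/n|\le Cn^{-1-\gamma}$.
\item\label{b:mom} $\EE(\mathcal G_k^I)^2+\EE\Lambda_k^2\le C$ and $\EE(\Delta_k^I)^4+\EE|\Cov(\Delta_k^I,\Delta_k^J\mid\mathcal F_k)|\le Cn^{-2}$.
\item\label{b:bd} $\PP(\sup_{t\le T}\|Q_t^n\|_\infty>b_0)\to0$.
\item\label{b:cap} For each $b>b_0$, we have $\sup_n\sup_{t\le T}\EE e_t^n(h,b)\to0$ as $h\to\infty$.
\item\label{b:uniq} For each $b>b_0$, exactly one c\`adl\`ag path $\mu^b$ of probability measures solves
\begin{equation}\label{eq:capped}
\ip{\mu_t,f}=\ip{\mu_0,f}+\int_0^t\ip{\mu_r,L_{\ip{\mu_r,p}\sqcap b}\,f}\dd r,\qquad f\in C_b^3,\ t\le T .
\end{equation}
\end{enumerate}
These are assumptions (A.2)--(A.10) of \cite{WML}, averaged over the coordinates. We also need the following condition.
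\begin{enumerate}[label=(R),leftmargin=*]
\item\label{reg} The functions $\mathcal G$, $\Lambda$ and $p$ are continuous. Each component of $p$ is bounded on one side or has at most quadratic growth.
\end{enumerate}

\begin{theorem}\label{thm:general}
Under \eqref{eq:init}, \ref{b:coef}--\ref{b:uniq} and \ref{reg}, equation \eqref{eq:capped} with $b=\infty$ has exactly one solution $\mu$ for which $\ip{\mu_t,p}$ is bounded on $[0,T]$. Moreover, $\sup_{t\le T}\dBL(\mu_t^n,\mu_t)\to0$ in probability.
\end{theorem}

\begin{remark}
Condition \ref{reg} is not listed in \cite{WML}, but the proof in Section~V-C of that paper relies on it. That proof treats the truncated generator as a continuous functional. It also lets $h\to\infty$ in $\ip{\mu,p\sqcap h}$ for arbitrary $\mu$, and $\ip{\mu,p}$ is defined for every $\mu$ only if each component of $p$ is bounded on one side. We allow quadratic growth as well, to cover $p=x\xi$. We have also named the uniqueness class, which consists of the solutions that \ref{b:uniq} can detect.
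\end{remark}

\begin{example}[Continuity cannot be omitted]
Take $p=0$, $\Lambda=0$, $\mathcal G=\mathbf 1_{\{x\ge0\}}$, $\xi^i=0$, and $x_k^i=-1/n$ for all $i,k$. Then $\mu_t^n\to\delta_{(0,0)}$ for every $t$. A test function that is positive on $\{x<0\}$ and zero elsewhere shows that every solution of \eqref{eq:capped} stays on $\{x\ge0\}$, where $\mathcal G=1$. The unique solution is therefore $\delta_{(t,0)}$. Assumptions (A.1)--(A.10) of \cite{WML} all hold, but the conclusion fails.
\end{example}

\subsection{Two Estimates}

Let $\delta_n=n^{-\min(\gamma,1/2)}$ and $U_n=\int_0^T\ip{\mu_t^n,\mathcal G(\cdot,Q_t^n)^2+\Lambda(Q_t^n)^2}\dd t$. By \ref{b:mom}, $\EE U_n\le C$. Define
\[
R_n(f)=\sup_{t\le T}\Big|\ip{\mu_t^n-\mu_0^n,f}-\int_0^t\ip{\mu_r^n,L_{Q_r^n}f}\dd r\Big|,\qquad
H_n=\sup_{t\le T}\ip{\mu_t^n,\min(x^2,\delta_n^{-2})+\xi^2}.
\]

\begin{lemma}\label{lem:defect}
For each $f\in C_b^3$ there is $C_f>0$ with $\EE R_n(f)\le C_f\delta_n$. Also, $\EE H_n\le C$.
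\end{lemma}
\begin{IEEEproof}
By Taylor's formula, the increment $\ip{\mu^n_{(k+1)/n}-\mu^n_{k/n},f}$ is the sum of $\frac1n\ip{\mu^n_{k/n},L_{Q^n_{k/n}}f}$, the martingale difference
\[
m_k=\frac1n\sum_i\Big[\partial_xf(x_k^i,\xi^i)\big(\Delta_k^i-\EE_k\Delta_k^i\big)+\tfrac12\partial_x^2f(x_k^i,\xi^i)\big((\Delta_k^i)^2-\EE_k(\Delta_k^i)^2\big)\Big],
\]
and a remainder. The remainder is $\mathcal O(\delta_n/n)$ in $L^1$, by \ref{b:coef} and the bound $\EE|\Delta_k^I|^3\le Cn^{-3/2}$. By \ref{b:mom},
\[
\EE m_k^2\le C_f\Big[\tfrac1n\EE(\Delta_k^I)^2+\EE|\Cov(\Delta_k^I,\Delta_k^J\mid\mathcal F_k)|+\EE(\Delta_k^I)^4\Big]=\mathcal O(n^{-2}).
\]
By Doob's inequality, the largest partial sum of the $m_k$ is thus $\mathcal O(n^{-1/2})$ in $L^2$. The integral over an incomplete last step is at most $C_f(U_n/n)^{1/2}$. This proves the first claim.

For the second, put $\varepsilon_k=\sum_{\ell<k}(\EE_\ell\Delta_\ell^I-\mathcal G_\ell^I/n)$, so that $\EE\max_k|\varepsilon_k|\le C\delta_n$. The process $\hat x_k=x_k^I-\varepsilon_k$ is $x_0^I+\frac1n\sum_{\ell<k}\mathcal G_\ell^I$ plus a martingale with increments of variance $\mathcal O(1/n)$. Hence $\EE\max_k\hat x_k^2\le C$. We conclude from $\min((x_k^I)^2,\delta_n^{-2})\le2\hat x_k^2+2|\varepsilon_k|/\delta_n$.
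\end{IEEEproof}

\subsection{The Limit Along Individual Realizations}

Fix $b>b_0$. By \ref{b:cap}, we can choose $h_j\uparrow\infty$ with $\EE e_t^n(h_j,b)\le4^{-j}$ for all $n$ and $t\le T$. Let $(f_m)$ be a sequence that is dense, for the $C^2$ norm, in the compactly supported $C^3$ functions. The random variable
\[
Z_n=H_n+U_n+\sum_{j\ge1}2^j\int_0^Te_t^n(h_j,b)\dd t+\sum_{m\ge1}\frac{R_n(f_m)}{2^mC_{f_m}\delta_n}
\]
satisfies $\EE Z_n\le C$. The next statement is deterministic.

\begin{proposition}\label{prop:det}
For each $n$ in an infinite set, fix one realization of the process. Suppose that $Z_n\le K$ and $\sup_t\|Q_t^n\|_\infty\le b_0$ for these realizations, and that $\mu_0^n\to\mu_0$. Then $\sup_t\dBL(\mu_t^n,\mu_t^b)\to0$ along a subsequence, and $\ip{\mu_t^b,p}$ is bounded on $[0,T]$.
\end{proposition}
\begin{IEEEproof}
We have $H_n\le K$ and $\delta_n\to0$, and each $n$ contributes only finitely many measures. So all the $\mu_t^n$ lie in one weakly compact set, by Prokhorov's theorem. On this set the maps $\ip{\cdot,f_m}$ separate points, and hence generate the topology. The bounds on $U_n$ and $R_n(f_m)$ give
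\[
|\ip{\mu_t^n-\mu_r^n,f_m}|\le C_{m,K}\big(|t-r|^{1/2}+\delta_n\big).
\]
By the Arzel\`a--Ascoli diagonal argument, a subsequence converges uniformly to a weakly continuous path $\lambda$.

By lower semicontinuity, $\ip{\lambda_t,x^2+\xi^2}\le K$. In the same way, $\ip{\lambda_t,\pm p_\ell}\le b_0$ whenever $\pm p_\ell$ is bounded below. By \ref{reg}, $p$ is therefore $\lambda_t$-integrable and $\ip{\lambda_t,p}$ is bounded in $t$. In particular, $q_t^j:=Q^{h_j,b}(\lambda_t)$ tends to $\ip{\lambda_t,p}\sqcap b$ as $j\to\infty$.

For fixed $j$ and $m$, the map $\mu\mapsto\ip{\mu,L_{Q^{h_j,b}(\mu)}f_m}$ is bounded and weakly continuous, by \ref{reg} and the compact support of $f_m$. Also, $\int_0^Te_t^n(h_j,b)\dd t\le K2^{-j}$. Letting $n\to\infty$, we obtain
\[
\Big|\ip{\lambda_t-\mu_0,f_m}-\int_0^t\ip{\lambda_r,L_{q_r^j}f_m}\dd r\Big|\le C_mK2^{-j},\qquad
\int_0^T\ip{\lambda_r,|\mathcal G(\cdot,q_r^j)|}\dd r\le\sqrt{TK}+K ,
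\]
by bounded convergence and Fatou's lemma, respectively. We let $j\to\infty$ in the same way. Then $\lambda$ satisfies \eqref{eq:capped} for every $f_m$, and its drift is integrable against $\dd\lambda_r\dd r$. This integrability extends \eqref{eq:capped} to compactly supported $f$ by density, and then to $C_b^3$ by smooth cutoffs. By \ref{b:uniq}, $\lambda=\mu^b$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:general}]
Choose $\alpha_n\to0$ with $\PP(\dBL(\mu_0^n,\mu_0)>\alpha_n)\to0$, and fix $\epsilon\in(0,1)$. By Markov's inequality and \ref{b:bd}, there is $K$ such that the event
\[
\big\{Z_n\le K,\ \ \sup\nolimits_t\|Q_t^n\|_\infty\le b_0,\ \ \dBL(\mu_0^n,\mu_0)\le\alpha_n\big\}
\]
has probability at least $1-\epsilon$ for all large $n$. By Proposition~\ref{prop:det}, only finitely many of these events can contain a realization with $\sup_t\dBL(\mu_t^n,\mu_t^b)>\epsilon$. Thus $\mu^n\to\mu^b$ uniformly in probability. Since the events are nonempty, the proposition also shows that $\ip{\mu_t^b,p}$ is bounded.

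Limits are unique, so $\mu=\mu^b$ does not depend on $b>b_0$. Taking $b>\sup_t\|\ip{\mu_t,p}\|_\infty$ shows that $\mu$ solves the equation with $b=\infty$. Any other solution of that equation with bounded order parameters is weakly continuous and solves \eqref{eq:capped} for large $b$. It therefore equals $\mu$.
\end{IEEEproof}

\section{Conclusion}

We have derived the scaling limit of online regularized regression from the exact identity \eqref{eq:exact}. It writes the gradient noise as the product of a Lipschitz function of the empirical measure and a noise whose moments are bounded in every state. The second factor yields to a central limit theorem, and the first to Gr\"onwall's inequality. Two questions are left open here: a rate of convergence in \eqref{eq:main}, and the case of discontinuous $\varphi$, such as the sign function of the lasso.

\appendix[Uniqueness for the Linear Equation]

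\begin{lemma}\label{lem:linear}
Let $g\in L^2[0,T]$. At most one path of probability measures with $\int_0^T\ip{\mu_t,|x|+|\xi|}\dd t<\infty$ solves \eqref{eq:linear} from a given $\mu_0$.
\end{lemma}
\begin{IEEEproof}
Let $\mu$ be such a path. By \eqref{eq:linear} it is weakly continuous. By truncating and mollifying $G$, choose smooth functions $G_m\to G$ pointwise, with a common Lipschitz constant, each bounded together with all its derivatives. Then $|G_m|\le C(1+|x|+|\xi|)$ uniformly in $m$. Let $P^m_{r,t}$ be the transition operators, and $L^m_t$ the generator, of the diffusion
\[
\mathrm dX_t=G_m(X_t,\xi)\dd t+\tau g(t)\dd B_t,\qquad \mathrm d\xi=0 .
\]
Fix $t\le T$ and $f\in C_b^3$, and put $h_r=P^m_{r,t}f$. The noise is additive, so the derivatives of the flow with respect to its starting point solve linear ODEs with bounded coefficients, and they obey deterministic bounds. Hence $h_r$ is bounded in $C_b^3$ uniformly in $r$, and $|\partial_xh_r|\le C_f$ uniformly in $r$ and $m$.

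For $r<r'\le t$, the Markov property and It\^o's formula give $h_r=h_{r'}+\int_r^{r'}P^m_{r,q}L^m_qh_{r'}\dd q$. Combining this with \eqref{eq:linear} for the test function $h_{r'}$, we get
\[
\ip{\mu_{r'},h_{r'}}-\ip{\mu_r,h_r}=\int_r^{r'}\ip{\mu_q,(G-G_m)\,\partial_xh_{r'}}\dd q+\int_r^{r'}\ip{\mu_q-\mu_rP^m_{r,q},\,L^m_qh_{r'}}\dd q .
\]
The last integrand is at most $C_{m,f}(1+g(q)^2)\,\dBL(\mu_q,\mu_rP^m_{r,q})$ in absolute value. This distance tends to $0$ uniformly as $q-r\to0$. Indeed, $\mu$ is uniformly continuous on $[0,T]$, and the mean displacement of the diffusion is at most $C_m(q-r)+\tau(\int_r^qg^2)^{1/2}$. Summing over a partition of $[0,t]$ and letting its mesh tend to zero therefore gives
\[
\big|\ip{\mu_t,f}-\ip{\mu_0,P^m_{0,t}f}\big|\le C_f\int_0^t\ip{\mu_q,|G-G_m|}\dd q .
\]
The right side tends to $0$ as $m\to\infty$, by dominated convergence. Thus $\ip{\mu_t,f}=\lim_m\ip{\mu_0,P^m_{0,t}f}$ is determined by $\mu_0$ and $g$.
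\end{IEEEproof}

\begin{thebibliography}{12}

\bibitem{WML}
C.~Wang, J.~Mattingly, and Y.~M. Lu, ``Scaling limit: Exact and tractable analysis of online learning algorithms with applications to regularized regression and PCA,'' arXiv:1712.04332, 2017.

\bibitem{Villani}
C.~Villani, \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem{KS}
I.~Karatzas and S.~E. Shreve, \emph{Brownian Motion and Stochastic Calculus}, 2nd~ed. Springer, 1991.

\bibitem{Sznitman}
A.-S. Sznitman, ``Topics in propagation of chaos,'' in \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIX}, Lecture Notes in Math., vol. 1464. Springer, 1991, pp. 165--251.

\bibitem{JLM}
B.~Jourdain, T.~Leli\`evre, and B.~Miasojedow, ``Optimal scaling for the transient phase of the random walk Metropolis algorithm: The mean-field limit,'' \emph{Ann. Appl. Probab.}, vol.~25, no.~4, pp. 2263--2300, 2015.

\bibitem{WHL}
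C.~Wang, H.~Hu, and Y.~M. Lu, ``A solvable high-dimensional model of GAN,'' in \emph{Advances in Neural Information Processing Systems}, 2019, arXiv:1805.08349.

\bibitem{DD}
S.~Demir and Z.~Dogan, ``Implicitly normalized online PCA: A regularized algorithm with exact high-dimensional dynamics,'' arXiv:2512.01231, 2025.

\bibitem{BGJ}
G.~Ben~Arous, R.~Gheissari, and A.~Jagannath, ``High-dimensional limit theorems for SGD: Effective dynamics and critical scaling,'' in \emph{Advances in Neural Information Processing Systems}, 2022.

\bibitem{CP}
E.~Collins-Woodfin and E.~Paquette, ``High-dimensional limit of one-pass SGD on least squares,'' \emph{Electron. Commun. Probab.}, vol.~29, pp. 1--15, 2024.

\bibitem{FW}
Z.~Fan and L.~Wang, ``High-dimensional learning dynamics of multi-pass stochastic gradient descent in multi-index models,'' arXiv:2601.21093, 2026.

\bibitem{Tanaka}
H.~Tanaka, ``Limit theorems for certain diffusion processes with interaction,'' in \emph{Stochastic Analysis (Katata/Kyoto, 1982)}. North-Holland, 1984, pp. 469--488.

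\bibitem{CDFM}
M.~Coghi, J.-D. Deuschel, P.~K. Friz, and M.~Maurelli, ``Pathwise McKean--Vlasov theory with additive noise,'' \emph{Ann. Appl. Probab.}, vol.~30, no.~5, 2020, arXiv:1812.11773.

\end{thebibliography}

\end{document}
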